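# A Context-Free Property Whose Probability Cannot Be Learned

Claude

*Autonomous unpublished manuscript*

Abstract—**Mao et al. showed that a deterministic labeled Markov chain can be learned from finite observations so that every LTL property receives the right probability in the limit. We ask how far beyond LTL such a guarantee can go. We construct a nondeterministic pushdown automaton that accepts the output of a two-state chain with probability 1 if the chain's one free parameter is rational, and with probability 0 if it is irrational. No learner, computable or not, converges to the right value on all of these chains. The example comes from a universality theorem: on independent, identically distributed letters, every safety property that a Turing machine can monitor has exactly the same probability as some pushdown safety property, for all positive letter distributions at once. From this we characterize the acceptance probabilities of pushdown safety automata on a biased coin. The example needs both nondeterminism and a nontrivial acceptance condition: for deterministic chains, a single noncomputable learner converges on all deterministic pushdown properties and all pushdown safety properties.**

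## I. Introduction

A model learned from observations of a system is useful for verification to the extent that it answers queries as the system would. Mao, Chen, Jaeger, Nielsen, Larsen and Nielsen [15] gave a guarantee of this kind. If the source is a deterministic labeled Markov chain (DLMC), their algorithm AALERGIA eventually finds the structure of its bisimulation quotient, and the probability of every LTL property converges to the true value. The journal version [16] treats reactive and timed systems as well.

Requirements that match requests with resources, or calls with returns, are not expressible in LTL. They are commonly given by pushdown automata; see [5] for checking Markov chains against deterministic ones. The convergence proof in [15] uses the continuity of LTL probabilities in the transition probabilities, and this fails for pushdown properties. A coin with bias $p$ shows equally many heads and tails infinitely often with probability 1 if $p=1/2$, and with probability 0 otherwise. A similar jump is noted in [15] for PCTL. But such a jump does not prevent learning, since a learner can favor the value $1/2$ for as long as the data permit.

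In this paper we show that nondeterministic pushdown properties present an obstacle that no learner can overcome. The obstacle is already present for two-state sources of known structure, with the single unknown probability confined to an arbitrarily short interval.

In related work, Daca et al. [3] and Bazille et al. [1] rule out finite-sample guarantees that hold uniformly over all LTL formulas. Each individual formula remains learnable in the limit. Our result concerns one fixed property and rules out convergence itself. It is classical that the rationality of a mean cannot be decided in the limit for all means [2], [4], [14]. The new point is that a pushdown automaton can express it.

On the automata side, deterministic pushdown machines driven by coin tosses produce algebraic probabilities [6], [7], [17]. Ambiguous context-free languages can have transcendental density [13]. Finkel [8] showed that context-free $\omega$-languages have the same topological complexity as those of Turing machines. His codings take values in sets of probability zero, so they do not preserve probabilities. We are not aware of an earlier simulation of Turing machines by pushdown automata that does.

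Our contributions are such a simulation (Theorem 1), two exact characterizations of acceptance probabilities (Theorems 2 and 3), the resulting limits on learning (Theorems 4 and 5), and positive results that delimit them (Theorem 6 and Proposition 1).

Section III describes the automaton, Section IV draws the consequences for learning, and Section V gives examples. Appendix A reviews the earlier ideas that we use. All proofs are in Appendix B.

## II. Preliminaries

### A. Strings and Effective Sets

Let $\Sigma$ be a finite alphabet with at least two letters, and let $\varepsilon$ be the empty string. A *letter distribution* $\pi$ gives every letter positive probability. We write $\pi(u)$ for the product of the probabilities of the letters of $u$, and $P_\pi$ for the law of an infinite sequence of independent letters. For $\Sigma=\{0,1\}$ and $\pi(1)=p\in(0,1)$ we write $P_p$.

An *enumerable list* is a finite or infinite sequence of strings printed by a Turing machine. Repetitions are allowed. A set $K\subseteq\Sigma^\omega$ is *effectively closed* if it consists of the infinite strings that have no prefix in some enumerable list. These are the safety properties that a Turing machine can monitor.

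Below, $[a,b]$ ranges over intervals with rational endpoints $0<a<b<1$, and $v$ over the rationals.

- A function $f:(0,1)\to[0,1]$ is *upper semicomputable* if it is upper semicontinuous and the triples $(a,b,v)$ with $f<v$ on $[a,b]$ are recursively enumerable.
- A set $S\subseteq(0,1)$ is *effectively $F_\sigma$* if $S=\bigcup_{j\ge1}C_j$, where the $C_j$ are closed in $(0,1)$ and the triples $(j,a,b)$ with $[a,b]\cap C_j=\emptyset$ are recursively enumerable.

### B. Markov System Models

A DLMC $M$ is a finite Markov chain with a start state and with states labeled by letters, in which distinct successors of a state have distinct labels. We assume that all states are reachable. The sequence of labels has law $P_M$. The *structure* $G$ of $M$ is its labeled transition graph together with the start state. We write $\Theta_G$ for the set of transition probability vectors with support exactly $G$, and $P_\theta$ for the law defined by $\theta\in\Theta_G$.

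The sample $S[n]$ consists of $n$ independent label sequences, each cut off at an independent, geometrically distributed length. The parameter of the geometric distribution is a fixed rational number in $(0,1)$. We use the following from [15, Lemma 1 and Theorems 1 and 2].

*Fact 1:* Let $M$ be a DLMC, and let $A^n$ be the output of AALERGIA on $S[n]$, with parameter $\alpha>1$. The bisimulation quotient $M/{\sim}$ has the same law as $M$. Almost surely, $A^n$ has the structure of $M/{\sim}$ for all large $n$, and its transition probabilities converge to those of $M/{\sim}$.

The transition probabilities of $A^n$ are ratios of counts, so they are rational.

An *estimator* is any sequence of possibly randomized functions $F_n$ of $S[n]$ with values in $[0,1]$. Learning a model and evaluating a fixed property in it gives an estimator.

### C. Pushdown Properties

A *pushdown automaton (PDA)* has a finite control, a stack, an initial configuration and a set $F$ of control states. Each of its finitely many rules reads one letter, changes the state, and replaces the top stack symbol by a string. The choice of rule may be nondeterministic. The language $L(\mathcal A)$ consists of the infinite strings on which $\mathcal A$ has an infinite run that stays in $F$ from some point on. In all PDAs that we construct, $F$ cannot be left once entered. They are therefore also Büchi automata, and their languages are context-free in the usual sense.

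A *safety PDA* has all its states in $F$. By König's lemma, it accepts an infinite string iff it has a run on every finite prefix.

A *deterministic pushdown property* is the language of a deterministic pushdown automaton with a Muller acceptance condition. Here silent moves are allowed, and an accepting run must read the whole input. This class contains all $\omega$-regular properties, and hence LTL.

## III. Acceptance Probabilities

*Theorem 1:* For every enumerable list $u_1,u_2,\ldots$ over $\Sigma$ there is a safety PDA $\mathcal A$ over $\Sigma$ such that, for every letter distribution $\pi$,

$$P_\pi(L(\mathcal A))=\max\Big\{0,\;1-\sum_i\pi(u_i)\Big\}.\tag{1}$$

In particular, for every effectively closed $K$ there is a safety PDA $\mathcal A$ with $P_\pi(L(\mathcal A))=P_\pi(K)$ for every $\pi$.

The automaton cuts its input into blocks. For each $i$, one particular block is an *offer* $O_i$ and another is a *request* $R_i$. Both spell out the computation that produces $u_i$. The automaton must serve every request with an earlier offer of the same type that it has kept on its stack. Offers and requests are very rare, but only the ratio of their probabilities will matter, and this ratio is $\pi(u_i)$.

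*Histories.* Take a deterministic one-tape Turing machine with unary input that accepts input $i$ iff $u_i$ exists, and that halts when it accepts. Give it a special state $q_\sigma$ for each $\sigma\in\Sigma$, and let the special states visited on input $i$ spell out $u_i$. The *history* $y_i$ lists the configurations of this accepting computation, with separators and with every second configuration reversed. The histories are distinct nonempty strings over a finite alphabet $B$.

*Fact 2* (Hartmanis [9]; see [10, Section 8.6]): The set of strings over $B$ that are not histories is context-free.

Define a morphism $t:B^*\to\Sigma^*$ by $t(q_\sigma)=\sigma$, and $t(b)=\varepsilon$ for all other $b\in B$. Each configuration contains one state symbol, so $t(y_i)=u_i$.

*Tokens.* Call two of the input letters $0$ and $1$. Fix an injection $c:B\to\Sigma^d$ for some $d$, and introduce the prefix-free code

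$$01\,c(b)\ \mapsto\ b^{\oplus},\qquad 10\,c(b)\,t(b)\ \mapsto\ b^{\ominus}\qquad(b\in B).$$

A finite-state decoder reads letters until it has either a codeword or a string that is not a prefix of any codeword. It emits the corresponding token in the first case and the token $\#$ in the second, and then restarts. Under $P_\pi$ the tokens are independent and identically distributed, with

$$\Pr(\#)\ge\pi(00)>0,\qquad \Pr(b^\ominus)=\Pr(b^\oplus)\,\pi(t(b)).$$

*Blocks.* The tokens $\#$ cut the token sequence into independent, identically distributed blocks, some of them empty. The offer $O_i$ is the reversal of $y_i$ with all letters marked $\oplus$. The request $R_i$ is $y_i$ with all letters marked $\ominus$. Their probabilities $o_i$ and $r_i$ are positive, and

$$r_i/o_i=\pi(t(y_i))=\pi(u_i).\tag{2}$$

**Algorithm 1** The automaton $\mathcal A$

At the start of each block, choose one of three modes. The run dies if the check in the chosen mode fails.

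1. *Pass.* Check that the block is not a request, using Fact 2. Leave the previous stack contents unchanged.
2. *Push.* Check that all tokens of the block are marked $\oplus$. Push a separator, and then push the letters as they are read.
3. *Pop.* Check that all tokens of the block are marked $\ominus$. Each token $b^\ominus$ must pop the letter $b$, and the closing $\#$ must pop a separator.

Call a finite sequence of blocks *matchable* if each request in it can be paired with its own earlier offer of the same type, so that no two pairs cross. The automaton survives a finite sequence of blocks exactly when the sequence is matchable. The limiting probability of this event has a closed form.

*Lemma 1:* Let $X_1,X_2,\ldots$ be independent and identically distributed. Suppose that they take the distinct values $O_i$ and $R_i$ with probabilities $o_i>0$ and $r_i>0$, where $i$ ranges over a countable set, and that some other value has positive probability. Put $\rho=\sum_i r_i/o_i$. Then

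$$\lim_{n\to\infty}\Pr(X_1\ldots X_n\text{ is matchable})=\max\{0,1-\rho\}.$$

For a biased coin, Theorem 1 leads to a complete description of the functions that occur.

*Theorem 2:* Let $f:(0,1)\to[0,1]$. There is a safety PDA $\mathcal A$ over $\{0,1\}$ with $P_p(L(\mathcal A))=f(p)$ for all $p$ iff either $f\equiv1$, or $f$ is upper semicomputable and, for some $k\ge1$,

$$f(p)\le1-(p(1-p))^k\quad\text{for all }p.\tag{3}$$

An automaton that may ignore a finite prefix turns every positive probability into 1.

*Theorem 3:* Let $S\subseteq(0,1)$. There is a PDA $\mathcal A$ over $\{0,1\}$ with $P_p(L(\mathcal A))=\mathbf 1_S(p)$ for all $p$ iff $S$ is effectively $F_\sigma$.

In particular, $S$ can be the set of rationals in $(0,1)$.

## IV. Convergence Analysis

Call a structure $G$ *recurrently branching* if some bottom strongly connected component contains a state $q$ with at least two successors. Fix such a $q$, one successor $q'$, and any DLMC with structure $G$. Let $M_p$ be obtained by giving the transition from $q$ to $q'$ probability $p$, and rescaling the other transitions out of $q$ to total $1-p$. The probability $\kappa>0$ of reaching $q$ does not depend on $p$.

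The smallest case is the *two-state family*. Its start state is labeled $a$. It loops with probability $p$ and otherwise moves to a state labeled $b$, which always returns to the start. Here $\kappa=1$.

*Theorem 4:* For every recurrently branching structure and every family $M_p$ as above, there is a PDA language $E$ such that $P_{M_p}(E)=\kappa$ for rational $p$ and $P_{M_p}(E)=0$ for irrational $p$. For every estimator, every nonempty open interval in $(0,1)$ contains a $p$ with

$$\limsup_{n\to\infty}\ \mathbb E_{M_p}\big|F_n-P_{M_p}(E)\big|\ \ge\ \kappa/2.\tag{4}$$

The constant estimate $\kappa/2$ attains this bound. In the worst case, therefore, an unlimited supply of data is no better than no data.

An estimator for this property can still be right for Lebesgue-almost every $p$. The next result gives failures on sets of positive measure.

*Theorem 5:* Consider the two-state family.

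(i) For every rational $\delta\in(0,1)$ there are a safety PDA language $E$ and a set $C\subseteq(0,1)$ of measure at least $1-\delta$ such that $P_{M_p}(E)=1-\delta$ for $p\in C$, while $P_{M_p}(E)=0$ for every computable $p$. For every source $M_p$, the output of AALERGIA with $\alpha>1$ almost surely satisfies $P_{A^n}(E)=0$ for all large $n$.

(ii) There is a PDA language $E$ for which every computable estimator fails to converge in probability to $P_{M_p}(E)$ on a set of $p$ of positive measure. Here a computable estimator is an algorithm that maps every finite sample to a rational in $[0,1]$.

The automaton of Theorem 4 cannot be made deterministic, and it cannot be made a safety PDA.

*Theorem 6:* There is a learner, not required to be computable, that returns DLMCs $D^n$ with the following property. For every DLMC $M$, almost surely, $D^n$ has the structure of $M/{\sim}$ for all large $n$, and $P_{D^n}(E)\to P_M(E)$ for every deterministic pushdown property $E$ and every safety PDA language $E$.

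By Theorem 5(i), any such learner must sometimes return noncomputable transition probabilities. Finally, the condition on the structure in Theorem 4 cannot be dropped.

*Proposition 1:* Let $M$ be a DLMC such that the structure of $M/{\sim}$ is not recurrently branching. Then, almost surely, the output of AALERGIA with $\alpha>1$ satisfies $P_{A^n}(E)\to P_M(E)$ uniformly over all measurable $E$.

## V. Examples

Thomae's function equals $1/m$ at a reduced fraction $l/m$ and vanishes at the irrationals. It satisfies the conditions of Theorem 2, so it is the exact probability that a fixed pushdown automaton can run forever on tosses of a $p$-coin.

The same holds for any constant in $[0,1]$ that is the limit of a computable decreasing sequence of rationals. The finite strings on which a safety PDA has a run form a prefix-closed context-free language, whose limiting density is the acceptance probability at $p=1/2$. Such densities can therefore be noncomputable, which goes beyond the transcendental density in [13].

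The two systems used in the experiments of [15] fall on different sides of our condition on structures. The craps game, with the point observed, always ends in an absorbing state. Proposition 1 applies, and every measurable property is learned. In the self-stabilizing ring, with all variables observed and a fixed initial configuration, some process always holds a token and tosses a coin. This structure is recurrently branching, so Theorem 4 applies to the chains that share it.

## VI. Conclusion

The guarantee of [15] extends, with a different and noncomputable learner, to deterministic pushdown properties and to pushdown safety properties. For no learner does it extend to all context-free properties, even on two-state sources. This limit is statistical: it persists if the learner has an oracle for model checking.

Our automata encode Turing machines, and we do not claim that specifications written in practice behave like them. The construction also uses ambiguity and a stack with several symbols. We leave open whether Theorem 4 holds for unambiguous automata or for one-counter automata.

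## Appendix A. Earlier Arguments: A Review

The statistical part of Theorem 4 is a classical category argument. The expectation of a bounded estimator is continuous in the parameter, and Baire's theorem restricts pointwise limits of continuous functions. This reasoning appears in Le Cam and Schwartz [14] and in Dembo and Peres [4]. Cover [2] showed that rationality can nevertheless be decided in the limit outside a null set of irrationals. The learner of Theorem 6 follows [2] and [4] in favoring closed hypotheses that the data have not refuted.

Fact 2 is the standard way to make a pushdown automaton deal with Turing machine computations. Alone it does not give (1). An automaton that rejects when its first block is a history is affected by each history only in proportion to that block's tiny probability. Its acceptance probability is continuous in $p$.

Matching offers with requests removes this loss. Read backwards, the matching problem is a preemptive last-come-first-served queue. Customers of type $i$ arrive at rate $r_i$ and need mean service time $1/o_i$, so the probability of the history cancels in the load $r_i/o_i$. The product-form equilibrium of this queue is classical [12], and we rederive what we need.

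Condition (3) is a one-sided form of the condition of Keane and O'Brien [11] for simulating one coin with another. The use of Bernstein polynomials for such purposes follows [18]. The equations in Lemma 3 come from the analysis of probabilistic pushdown systems [6], [7].

## Appendix B. Proofs

*Proof of Lemma 1:* Read a finite sequence from right to left, starting with an empty stack of types. A request $R_i$ pushes $i$. An offer $O_i$ may pop the top entry if that entry is $i$. Other values do nothing. The sequence is matchable iff some choice of pops ends with an empty stack.

*Claim 1:* The sequence is matchable iff the greedy rule, which pops whenever it can, ends with an empty stack.

It suffices to show that the greedy stack $\beta$ is always a subsequence of the stack $\gamma$ produced by any other choice of pops. We write stacks with the top first. A push preserves the relation, and so does a pop from $\beta$ alone. Suppose that $O_i$ pops $\gamma=i\gamma'$. If $\beta=i\beta'$, the greedy rule also pops, and $\beta'$ is a subsequence of $\gamma'$. If $\beta$ does not begin with $i$, it is already a subsequence of $\gamma'$. This proves the claim.

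The sequence $X_n,\ldots,X_1$ is again independent and identically distributed. The greedy stack is therefore a Markov chain on a countable set. It moves from $\beta$ to $i\beta$ with probability $r_i$, moves from $i\beta$ to $\beta$ with probability $o_i$, and otherwise stays put. The chain is irreducible and aperiodic. By Claim 1, the probability in the lemma is its $n$-step transition probability from $\varepsilon$ to $\varepsilon$.

Put

$$\mu(i_1\ldots i_m)=\prod_{l=1}^m r_{i_l}/o_{i_l}.$$

Then $\mu(\beta)r_i=\mu(i\beta)o_i$, so $\mu$ is an invariant measure. It has $\mu(\varepsilon)=1$ and total mass $\sum_{m\ge0}\rho^m$.

We apply the standard limit theorems for countable chains [19, Sections 1.7 and 1.8]. If $\rho<1$, then $(1-\rho)\mu$ is the stationary distribution, and the limit is $1-\rho$. If $\rho\ge1$, then $\mu$ has infinite mass. An irreducible recurrent chain has only one invariant measure up to scaling, so the chain cannot be positive recurrent. The limit is then $0$. ∎

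*Proof of Theorem 1:* We first check that Algorithm 1 defines a safety PDA. The decoder is kept in the finite control, and letters that do not complete a token leave the stack unchanged. Push and Pop need one rule application per token.

For Pass, consider the token strings $x\#$ in which $x$ is a block other than a request. By Fact 2 they form a context-free language, and it does not contain $\varepsilon$. Take a grammar for it in Greibach normal form without useless symbols. A leftmost derivation can be simulated on top of the existing stack with one rule application per token. Every generated string has exactly one $\#$, at its end. Hence the nonterminals are used up exactly when $\#$ is read, and the earlier stack contents are untouched.

*Claim 2:* $\mathcal A$ has a run on a finite sequence of complete blocks iff the sequence is matchable.

Given a matching, push the matched offers, pop at the requests, and pass all other blocks. Since pairs do not cross, the required entry is on top at each request. Conversely, a run must handle each request $R_i$ in Pop mode. The entry that it removes reads $y_i$ from the top, so it was pushed by a block $O_i$. The stack discipline makes these pairs disjoint and non-crossing. Any other pushes and pops can be disregarded. This proves the claim.

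Almost surely there are infinitely many blocks. By König's lemma and Claim 2, the input is then accepted iff its first $n$ blocks are matchable for every $n$. These events decrease with $n$. Lemma 1 applies because the empty block has positive probability, and with (2) it gives (1).

Now let $K$ be effectively closed. Let $W$ contain the strings $x$ that have a prefix printed within $|x|$ steps by the machine defining $K$. Then $W$ is decidable, and $K$ consists of the infinite strings with no prefix in $W$. List, without repetition, the elements of $W$ that have no proper prefix in $W$. Their cylinders partition the complement of $K$, so the right side of (1) is $P_\pi(K)$. ∎

*Proof of Theorem 2:* For necessity, let $f_n(p)$ be the probability that $\mathcal A$ has a run on the first $n$ letters. The $f_n$ are computable polynomials that decrease to $f$, so $f$ is upper semicontinuous. By compactness, $f<v$ on $[a,b]$ iff $f_n<v$ on $[a,b]$ for some $n$. This condition is recursively enumerable, uniformly in $\mathcal A$. If every finite string has a run, then $f\equiv1$. Otherwise a string of some length $k$ has none. Its probability is at least $(p(1-p))^k$, which gives (3).

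For sufficiency, the case $f\equiv1$ is trivial. Otherwise put $g=1-f$ and $w=(p(1-p))^k$. Then $g$ is lower semicontinuous and $w\le g\le1$. Let $\mathcal H$ be the set of finite sums of monomials $p^i(1-p)^j$ with $i,j>k$, repetitions allowed. Call $h\in\mathcal H$ *admissible* if $h<g$ on $(0,1)$.

Admissibility is recursively enumerable. Indeed, $h/w$ is a polynomial vanishing at $0$ and $1$, so we can compute a rational $\eta\in(0,1/2)$ with $h<w\le g$ on $(0,1)\setminus[\eta,1-\eta]$. On $[\eta,1-\eta]$, the inequality $h<g$ holds iff this interval is covered by finitely many intervals $[a,b]$, each with a rational $v$ such that $h<v<g$ on $[a,b]$.

*Claim 3:* If $h$ is admissible and $g>v$ on $[a,b]$, there is $h'\in\mathcal H$ such that $h+h'$ is admissible and $h+h'>v$ on $[a,b]$.

By lower semicontinuity there are $v'>v$ and an open interval $J\supset[a,b]$, with closure in $(0,1)$, on which $g>v'$. Take a continuous $\chi$ with values in $[0,1]$ that equals $1$ on $[a,b]$ and $0$ outside $J$. Put $\varphi=\chi\cdot\max\{0,v'-h\}$. Then $h+\varphi<g$ on $(0,1)$, and $h+\varphi\ge v'$ on $[a,b]$.

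The function $(g-h-\varphi)/w$ is positive and lower semicontinuous, and its lower limit at both ends of $(0,1)$ is at least $1$. It is therefore bounded below by some $\lambda>0$. The function $\psi=\varphi/w$ is nonnegative and extends continuously by $0$ to both endpoints. Define

$$b_N(p)=\sum_{i=1}^{N-1}\Big\lfloor\binom Ni\psi(i/N)\Big\rfloor\,p^i(1-p)^{N-i}.$$

Since $\binom Ni\ge N$ in this range, $b_N$ differs from the $N$th Bernstein polynomial of $\psi$ by at most $1/N$. So for large $N$ we have $|b_N-\psi|<\min\{\lambda,v'-v\}$ throughout $[0,1]$. Then $h'=wb_N$ lies in $\mathcal H$ and has both required properties. This proves the claim.

Start with $h=0$ and enumerate all triples $(a,b,v)$ with $g>v$ on $[a,b]$. For each triple, search for an $h'$ as in Claim 3 and add it to $h$. The search terminates, because such an $h'$ exists and both conditions on it are recursively enumerable. The successive sums increase and stay below $g$. Their limit is $g$, since any $p$ and any rational $v<g(p)$ are covered by some triple.

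Print $1^i0^j$ each time a monomial $p^i(1-p)^j$ is added. This is an enumerable list whose probabilities sum to $g(p)$. Theorem 1 gives a safety PDA with acceptance probability $1-g=f$. ∎

*Proof of Theorem 3:* For necessity, let $L_N$ consist of the inputs on which $\mathcal A$ has an infinite run that stays in $F$ from step $N$ on. A safety PDA for $L_N$ can be computed from $N$. The functions $p\mapsto P_p(L_N)$ are thus upper semicomputable, uniformly in $N$. Hence

$$S=\{p:P_p(L(\mathcal A))>0\}=\bigcup_{N,m\ge1}\{p:P_p(L_N)\ge1/m\}$$

is effectively $F_\sigma$.

For sufficiency, let $S=\bigcup_jC_j$ and put $f=\sup_{j\ge1}2^{-j}\mathbf 1_{C_j}$. For $v>0$, the set $\{f\ge v\}$ is the union of the finitely many $C_j$ with $2^{-j}\ge v$. So $f$ is upper semicomputable. It satisfies (3) with $k=1$, since $f\le1/2$. Theorem 2 gives a safety PDA language $L_0$ with $P_p(L_0)>0$ iff $p\in S$.

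Add a new initial state outside $F$. It may loop on every letter without changing the stack, and it also has the rules of the old initial state. The resulting PDA accepts $L=\{0,1\}^*L_0$. If $P_p(L_0)=0$, then $P_p(L)=0$ by a countable union. If $P_p(L_0)>0$, then by ergodicity of the shift almost every sequence has a suffix in $L_0$, so $P_p(L)=1$. ∎

To pass from coins to chains we use the following lemma.

*Lemma 2:* Let $M_p$ and $q$ be as in Section IV. For every PDA $\mathcal A$ over $\{0,1\}$ there is a PDA $\mathcal A'$ over $\Sigma$ that, conditional on $M_p$ reaching $q$, accepts with probability $P_p(L(\mathcal A))$. If $\mathcal A$ is a safety PDA, so is $\mathcal A'$. If the initial state of $\mathcal A$ is outside $F$, then $\mathcal A'$ rejects whenever $q$ is not reached.

*Proof:* Since the chain is deterministic, $\mathcal A'$ can track its state in the finite control. At each transition out of $q$ it performs one step of $\mathcal A$, on the letter $1$ if the transition goes to $q'$ and on $0$ otherwise. At other times it leaves the configuration of $\mathcal A$ unchanged. Its accepting states are those whose $\mathcal A$-component is in $F$. Once reached, $q$ is almost surely visited infinitely often. By the strong Markov property, the letters passed to $\mathcal A$ then have law $P_p$. ∎

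*Proof of Theorem 4:* The rationals in $(0,1)$ are effectively $F_\sigma$. Apply Lemma 2 to the automaton built for this set in the proof of Theorem 3. This gives $E$.

Put $m_n(p)=\mathbb E_{M_p}F_n$. Conditional on the observation lengths, this expectation is a polynomial in $p$ with values in $[0,1]$. The law of the lengths does not depend on $p$, so $m_n$ is continuous.

Suppose that (4) fails at every point of an open interval $I$. For rational $p\in I$ we then have $m_n(p)>\kappa/2$ for all large $n$. For irrational $p\in I$ we have $m_n(p)<\kappa/2$ for all large $n$. The sets

$$Z_N=\{p\in I:\ m_n(p)\le\kappa/2\text{ for all }n\ge N\}$$

are closed in $I$ and contain no rationals, so they are nowhere dense. Together with the rational points they cover $I$. This contradicts Baire's theorem. ∎

*Proof of Theorem 5:* (i) We use the classical singular covering of the computable reals. For each $j\ge1$, ask the $j$th program for a rational approximation with precision $\delta2^{-j-2}$. If it returns $x_j$, remove from $(0,1)$ the open interval of radius $\delta2^{-j-1}$ around $x_j$. The remaining set $C$ is closed in $(0,1)$, has measure at least $1-\delta$, and contains no computable number.

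By compactness, the condition $[a,b]\cap C=\emptyset$ is recursively enumerable. So $(1-\delta)\mathbf 1_C$ is upper semicomputable, and it satisfies (3) when $4^{-k}\le\delta$. Theorem 2 and Lemma 2 give $E$. The two states of $M_p$ have different labels, so $M_p$ is its own quotient. By Fact 1, almost surely $A^n=M_{p_n}$ with $p_n$ rational for all large $n$. Hence $P_{A^n}(E)=0$.

(ii) Let $W_j$ be the $j$th recursively enumerable set of integers. The set $\mathrm{Fin}=\{j:W_j\text{ is finite}\}$ is $\Sigma^0_2$-complete. By Shoenfield's limit lemma, its indicator is not the pointwise limit of a computable sequence.

Let $I_j=[4^{-j},2\cdot4^{-j}]$ for $j\ge1$. These intervals are disjoint. Let $C_{j,N}$ be $I_j$ if $W_j$ has no element above $N$, and empty otherwise. Then $S=\bigcup_{j,N}C_{j,N}=\bigcup_{j\in\mathrm{Fin}}I_j$ is effectively $F_\sigma$. Theorem 3 and Lemma 2 give $E$ with $P_{M_p}(E)=\mathbf 1_S(p)$.

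For a computable estimator, the average of $m_n$ over $I_j$ can be computed to within $1/n$: truncate the observation lengths and integrate polynomials. If the estimator converged in probability for almost every $p$, these averages would converge to $\mathbf 1_{\mathrm{Fin}}(j)$ by dominated convergence. This is impossible. ∎

For Theorem 6 we need one more lemma. Call a subset of $\Theta_G$ *semialgebraic* if it is given by a finite Boolean combination of sign conditions on polynomials with rational coefficients.

*Lemma 3:* For a structure $G$, a deterministic pushdown property $E$ and rationals $v<v'$, the set $\{\theta\in\Theta_G:v<P_\theta(E)<v'\}$ is semialgebraic.

*Proof:* By Tarski's quantifier elimination, it suffices to define $P_\theta(E)$ from $\theta$ by a first-order formula over the ordered field of reals.

The product of the chain and the automaton is a probabilistic pushdown system. Its rules have the form $sX\xrightarrow{x}s'\gamma$, where the probability $x$ is $1$ or a coordinate of $\theta$. Add a bottom symbol that is never popped and a rejecting sink for blocked runs. Split long pushes so that $|\gamma|\le2$, and record in the control whether the last move read a letter. Acceptance now depends only on the set $\mathrm{Inf}$ of control states visited infinitely often. By inclusion and exclusion, it suffices to define $\Pr(\mathrm{Inf}\subseteq H)$ for each set $H$ of control states.

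Let $[sXs']$ be the probability that the system, started in $s$ with stack $X$, empties its stack in state $s'$. By [6], [7], these numbers form the least nonnegative solution of

$$[sXs']=\sum_{sX\xrightarrow{x}s'\varepsilon}x+\sum_{sX\xrightarrow{x}s_1Y}x\,[s_1Ys']+\sum_{sX\xrightarrow{x}s_1YZ}x\sum_{s_2}[s_1Ys_2][s_2Zs'].$$

They are therefore definable. Let $z(sX)$ be the probability that the stack is never emptied and the control never leaves $H$. This is definable too. It is the probability of never emptying the stack in the modified system in which each state outside $H$ stays where it is and pops every symbol.

On vectors indexed by the pairs $sX$, define the monotone linear map

$$(T\xi)(sX)=\sum_{sX\xrightarrow{x}s_1Y}x\,\xi(s_1Y)+\sum_{sX\xrightarrow{x}s_1YZ}x\Big(\xi(s_1Y)+\sum_{s_2}[s_1Ys_2]\,\xi(s_2Z)\Big).$$

A *low point* of a run is a time after which the stack height never falls below its current value. A run that never empties its stack has infinitely many low points. Number them from $0$, starting with time $0$. Splitting at the next low point shows inductively that $(T^mz)(sX)$ is the probability that the stack is never emptied and the control stays in $H$ from low point $m$ on.

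As $m\to\infty$, this increases to the probability that the stack is never emptied and $\mathrm{Inf}\subseteq H$. The limit is the least vector $\xi\ge z$ with $T\xi=\xi$, so it is definable. Its entry at the initial configuration is the required probability. ∎

*Proof of Theorem 6:* For each structure $G$, fix an enumeration $g_1,g_2,\ldots$ of the following functions from $\Theta_G$ to $[0,1]$:

- the functions $\theta\mapsto P_\theta(E)$, for all safety PDA languages $E$;
- the indicators of the zero sets of all polynomials with rational coefficients.

Those of the first kind are decreasing limits of polynomials, and those of the second kind are indicators of closed sets. So all are upper semicontinuous. Put $\Phi=\sum_i2^{-i}g_i$.

The learner runs AALERGIA and keeps the structure $G$ of its output. For each state $s$ it uses a fixed string $x_s$ that leads to $s$. It estimates the probability of moving from $s$ to the successor labeled $\sigma$ by

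$$N(x_s\sigma)\Big/\sum_{\sigma'}N(x_s\sigma'),$$

where $N(x)$ counts the observations with prefix $x$. Call the resulting vector $\tilde\theta_n$. Among the points of $\Theta_G$ within distance $n^{-1/3}$ of $\tilde\theta_n$, the learner returns a point $\theta_n$ at which $\Phi$ is within $1/n$ of its supremum over those points. If $\tilde\theta_n$ is undefined or there is no such point, it returns the output of AALERGIA.

By Fact 1, almost surely $G$ is the structure of $M/{\sim}$ for all large $n$. Let $\theta$ be the parameter vector of $M/{\sim}$. By Hoeffding's inequality and the Borel–Cantelli lemma, each of the finitely many frequencies $N(x_s\sigma)/n$ is almost surely within $n^{-2/5}$ of its mean for all large $n$. The lengths are independent of the labels, so the ratios of these means are the coordinates of $\theta$. Hence $\|\tilde\theta_n-\theta\|\le n^{-1/3}$ for all large $n$. On this event of probability one,

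$$\theta_n\to\theta\qquad\text{and}\qquad\liminf_n\Phi(\theta_n)\ge\Phi(\theta).$$

Upper semicontinuity gives $\limsup_ng_j(\theta_n)\le g_j(\theta)$ for every $j$. The series for $\Phi$ converges uniformly, so the same inequality holds for $\Phi-2^{-i}g_i$. Subtracting shows that $\liminf_ng_i(\theta_n)\ge g_i(\theta)$. Thus $g_i(\theta_n)\to g_i(\theta)$ for every $i$, which settles the safety properties.

It also follows that each rational polynomial has the same sign at $\theta_n$ as at $\theta$ for all large $n$. If it vanishes at $\theta$, this comes from the convergence of its indicator, and otherwise from continuity. So every semialgebraic set containing $\theta$ contains $\theta_n$ for all large $n$. By Lemma 3, $P_{\theta_n}(E)\to P_\theta(E)$ for every deterministic pushdown property $E$. ∎

*Proof of Proposition 1:* Let $G$ be the structure of $M/{\sim}$. Each of its bottom components is a cycle. Every $P_\theta$ with $\theta\in\Theta_G$ is therefore concentrated on the same countable set of strings, each given by a finite path into a bottom component followed by the forced cycle. The probability of each such string is a monomial in $\theta$. By Fact 1, these probabilities almost surely converge to their true values. Scheffé's lemma gives convergence in total variation. ∎

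## References

[1] H. Bazille, B. Genest, C. Jegourel, and J. Sun. Global PAC bounds for learning discrete time Markov chains. In *CAV 2020*, LNCS 12225, pages 304–326, 2020.

[2] T. M. Cover. On determining the irrationality of the mean of a random variable. *Annals of Statistics*, 1:862–871, 1973.

[3] P. Daca, T. A. Henzinger, J. Křetínský, and T. Petrov. Linear distances between Markov chains. In *CONCUR 2016*. arXiv:1605.00186.

[4] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22:106–117, 1994.

[5] C. Dubslaff, C. Baier, and M. Berg. Model checking probabilistic systems against pushdown specifications. *Information Processing Letters*, 112:320–328, 2012.

[6] J. Esparza, A. Kučera, and R. Mayr. Model checking probabilistic pushdown automata. *Logical Methods in Computer Science*, 2(1), 2006.

[7] K. Etessami and M. Yannakakis. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *Journal of the ACM*, 56(1), 2009.

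[8] O. Finkel. Borel ranks and Wadge degrees of context free ω-languages. *Mathematical Structures in Computer Science*, 16:813–840, 2006.

[9] J. Hartmanis. Context-free languages and Turing machine computations. In *Proceedings of Symposia in Applied Mathematics*, volume 19, 1967.

[10] J. E. Hopcroft and J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.

[11] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4:213–219, 1994.

[12] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[13] R. Kemp. A note on the density of inherently ambiguous context-free languages. *Acta Informatica*, 14:295–298, 1980.

[14] L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics*, 31:140–150, 1960.

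[15] H. Mao, Y. Chen, M. Jaeger, T. D. Nielsen, K. G. Larsen, and B. Nielsen. Learning probabilistic automata for model checking. In *QEST 2011*, pages 111–120, 2011.

[16] H. Mao, Y. Chen, M. Jaeger, T. D. Nielsen, K. G. Larsen, and B. Nielsen. Learning deterministic probabilistic automata from a model checking perspective. *Machine Learning*, 105(2):255–299, 2016.

[17] E. Mossel and Y. Peres. New coins from old: computing with unknown bias. *Combinatorica*, 25:707–724, 2005.

[18] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15:93–115, 2005.

[19] J. R. Norris. *Markov Chains*. Cambridge University Press, 1997.
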